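\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Reg}{\mathsf{R}}
\newcommand{\hV}{\widehat V}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hL}{\widehat\Lambda}
\newcommand{\hs}{\widehat\sigma}
\newcommand{\tL}{\widetilde\Lambda}
\newcommand{\ts}{\widetilde\sigma}
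\newcommand{\ty}{\widetilde y}

\begin{document}

\title{\textbf{A Short Proof for Variance-Aware Pessimistic Value Iteration: Replacing the Bonus by Its Population Version}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Variance-aware pessimistic value iteration} (VAPVI) learns a policy for a linear Markov decision process from logged trajectories. Yin, Duan, Wang and Wang (2022) stated an instance-dependent guarantee for it with leading factor $\sqrt d$, where $d$ is the feature dimension. The difficulty is that the targets and weights of its regressions depend on the samples being regressed. Later analyses meet this difficulty by changing the algorithm and running a reference-advantage decomposition inside a backward induction.

We prove the guarantee for the original algorithm with one lemma on ridge regression and one union bound. Under feature coverage, the matrix in the bonus may be replaced by its population version. Every value function computed by the algorithm is then described, up to a harmless error, by $3d$ numbers instead of about $d^2$, and the plain union bound already gives $\sqrt d$. The only concentration inequality we quote is the scalar Bernstein inequality for independent variables. The proof also removes the condition $\sqrt d>\xi$, the additive error term and the need to split the data.
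\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{offline reinforcement learning} (RL), an agent must choose a policy using only trajectories that a behavior policy has already produced. For linear \emph{Markov decision processes} (MDPs), a standard method fits the Bellman equations backward in time by ridge regression and subtracts a bonus from each fit \citep{jin2021}. The VAPVI algorithm of \citet{yin2022} also divides each squared residual by an estimated variance. Their main theorem (Theorem~3.2 there) bounds the loss against any policy $\pi$ by
\[
\widetilde O\Big(\sqrt d\,\sum_{h=1}^H\E_\pi\norm{\phi(s_h,a_h)}_{\Lambda_h^{-1}}\Big)+\frac{2H^4\sqrt d}{K},
\]
where $H$ is the horizon, $K$ is the number of episodes and $\Lambda_h$ is a variance-weighted Gram matrix. A proof has to overcome two obstacles. As \citet{xiong2023} pointed out, the original argument passes over both.

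\begin{itemize}
\item The regression target $\hV_{h+1}$ at step $h$ is computed from the same trajectories as the regression itself. The usual remedy is a union bound over all possible targets. Since each target involves a $d\times d$ bonus matrix, this turns the factor $\sqrt d$ into $d$.
\item The variance weights are computed from $\hV_{h+1}$. They therefore depend on those trajectories too, even though they are fitted on a second dataset.
\end{itemize}

The known solutions add a layer of argument for each obstacle. This leads to our question:

\begin{center}
\textbf{\emph{Can a direct union bound give the $\sqrt d$ guarantee for VAPVI itself?}}
\end{center}

\subsection{Related works}

\textbf{Pessimism and covering.} Covering the class of possible value functions in a linear MDP goes back to \citet{jin2020}. \citet{jin2021} brought it to the offline setting, with leading factor $dH$. They also reduced suboptimality to the expected bonus, and our Lemma~\ref{lem:pess} is their reduction. \citet{zanette2020,zanette2021} save a factor $\sqrt d$ by designing algorithms without additive bonuses, so that only a linear class must be covered. We obtain the same saving in the analysis of an algorithm that does use bonuses.

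\textbf{Variance weighting.} Variance-weighted regression was developed for online RL by \citet{zhou2021}, for policy evaluation by \citet{min2021}, and for offline policy learning by \citet{yin2022}. The last two papers compare empirical Gram matrices with population ones, as we do. We use the comparison for a different purpose, namely to shrink the class being covered. \citet{yin2022diff} treat differentiable function classes, with leading factor $d$.

\textbf{Reference-advantage decomposition.} The closest work is \citet{xiong2023}, which contains the simplest earlier proof we know of a bound of this strength for trajectory data. It concerns a modified algorithm, and it splits $\hV_{h+1}$ into the fixed function $V^\star_{h+1}$ and a remainder that is shown inductively to be small. This method has been carried over to nonlinear classes \citep{di2024}, robust MDPs \citep{liu2024} and risk-sensitive objectives \citep{zhang2024}. Such decompositions also underlie recent online results \citep{zhao2026}.

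\subsection{Our contribution}

We give a short, self-contained proof of both parts of Theorem~3.2 of \citet{yin2022}, under weaker hypotheses (Theorem~\ref{thm:main}). The ingredient that we believe to be new is the observation that \emph{the bonus matrix does not have to be covered}. To sufficient accuracy it is a nonrandom function of the variance weights, and the weights have only $2d$ parameters. Targets and weights can therefore be rounded together to a fixed list with $\exp(\widetilde O(d))$ entries, which removes both obstacles at once.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem settings}

\textbf{Episodic linear MDPs.} The state space $\mathcal S$ and the action space $\mathcal A$ are arbitrary, and we write $x=(s,a)$. At step $h\in[H]$, the pair $x$ produces a reward $r\in[0,1]$ with mean $r_h(x)$ and a next state $s'\sim P_h(\cdot\mid x)$. As usual, we take all functions below (including suprema over actions) to be measurable, and we assume that greedy policies exist. We write $\norm{\cdot}$ for the Euclidean or operator norm, $\norm u_M=\sqrt{u^\top Mu}$, and $[z]_{[0,b]}=\min\{\max\{z,0\},b\}$.

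\begin{definition}[Linear MDP]
There is a known map $\phi:\mathcal S\times\mathcal A\to\R^d$ with $\norm{\phi(x)}\le1$ such that $P_h(\cdot\mid x)=\phi(x)^\top\nu_h(\cdot)$ and $r_h(x)=\phi(x)^\top\theta_h$, for unknown finite $\R^d$-valued measures $\nu_h$ and unknown vectors $\theta_h$.
\end{definition}

\textbf{Values.} Let $V_h^\pi$ and $Q_h^\pi$ be the value functions of a policy $\pi$, and let $v^\pi$ be the mean of $V_1^\pi$ under the initial distribution. A star refers to an optimal policy $\pi^\star$. The Bellman operator is $\cT_hV=r_h+P_hV$.

\textbf{Offline data.} Each of the datasets $\cD$ and $\cD'$ consists of $K$ independent trajectories of a behavior policy $\mu$. We assume nothing about their joint law, so $\cD'=\cD$ is allowed. The transitions of $\cD$ at step $h$ are denoted by $(x_h^k,r_h^k,s_{h+1}^k)$, $k\in[K]$.

\subsection{Assumptions}

We use the same coverage assumption as \citet{yin2022}.

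\begin{assumption}[Feature coverage]\label{ass:cover}
$\kappa:=\min_h\lambda_{\min}\big(\E_{\mu,h}[\phi\phi^\top]\big)>0$, where $\E_{\mu,h}$ averages over the state-action pair at step $h$ under $\mu$.
\end{assumption}

Taking traces gives $\kappa\le1/d$. A \emph{weight} is a function $\sigma:\mathcal S\times\mathcal A\to[1,H]$. For a ridge parameter $\lambda>0$, its empirical and population Gram matrices are
\begin{equation}\label{eq:gram}
\Lambda_h(\sigma):=\lambda I+\sum_{k=1}^K\frac{\phi(x_h^k)\phi(x_h^k)^\top}{\sigma^2(x_h^k)},
\qquad
G_h(\sigma):=\lambda I+K\,\E_{\mu,h}\Big[\frac{\phi\phi^\top}{\sigma^2}\Big]\succeq\frac{\kappa K}{H^2}I.
\end{equation}
A function $V:\mathcal S\to[0,H]$ defines a weight by $\sigma_{h,V}^2(x):=\max\{1,\Var_{s'\sim P_h(\cdot\mid x)}V(s')\}$. Standard deviation is a seminorm, so
\begin{equation}\label{eq:sd}
\norm{\sigma_{h,V}-\sigma_{h,V'}}_\infty\le\norm{V-V'}_\infty.
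\end{equation}

\section{Algorithm}\label{sec:alg}

\subsection{Variance-Aware Pessimistic Value Iteration}

Each step of VAPVI consists of three ridge regressions. For a function $y(r,s')$ and a weight $\sigma$, put
\[
\Reg_h(y,\sigma):=\Lambda_h(\sigma)^{-1}\sum_{k=1}^K\frac{\phi(x_h^k)\,y(r_h^k,s_{h+1}^k)}{\sigma^2(x_h^k)}.
\]
This vector minimizes $\lambda\norm w^2+\sum_k\big(\phi(x_h^k)^\top w-y(r_h^k,s_{h+1}^k)\big)^2/\sigma^2(x_h^k)$. Let $\Reg'_h$ be the same operation on $\cD'$. Two regressions estimate the first two conditional moments of $\hV_{h+1}$. Their coefficients $u_1,u_2\in\R^d$ are turned into a weight by
\begin{equation}\label{eq:weight}
\sigma_h[u_1,u_2]^2:=\max\Big\{1,\ [\phi^\top u_2]_{[0,(H-h+1)^2]}-\big([\phi^\top u_1]_{[0,H-h+1]}\big)^2\Big\}.
\end{equation}
The third regression uses this weight to estimate $\cT_h\hV_{h+1}$. Algorithm~\ref{alg} is Algorithm~1 of \citet{yin2022} in this notation.

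\begin{algorithm}[ht]
\caption{VAPVI \citep{yin2022}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\cD$, $\cD'$, ridge parameter $\lambda$, bonus multiplier $C$. Put $\beta=C\sqrt d$ and $\hV_{H+1}=0$.
\FOR{$h=H,\dots,1$}
\STATE $\widehat u_{h,1}\leftarrow\Reg'_h(\hV_{h+1},1)$, \quad $\widehat u_{h,2}\leftarrow\Reg'_h(\hV_{h+1}^2,1)$, \quad $\hs_h\leftarrow\sigma_h[\widehat u_{h,1},\widehat u_{h,2}]$
\STATE $\hL_h\leftarrow\Lambda_h(\hs_h)$, \quad $\widehat w_h\leftarrow\Reg_h(r+\hV_{h+1},\hs_h)$
\STATE $\Gamma_h\leftarrow\beta\norm{\phi}_{\hL_h^{-1}}+2H^3\sqrt d/K$
\STATE $\hQ_h\leftarrow[\phi^\top\widehat w_h-\Gamma_h]_{[0,H-h+1]}$, \quad $\hV_h\leftarrow\max_a\hQ_h(\cdot,a)$
\ENDFOR
\STATE \textbf{Output:} a policy $\widehat\pi$ that is greedy with respect to $\hQ_1,\dots,\hQ_H$.
\end{algorithmic}
\end{algorithm}

\subsection{Main result}\label{sec:main}

Write $\Lambda_h:=\Lambda_h(\sigma_{h,\hV_{h+1}})$ and $\Lambda_h^\star:=\Lambda_h(\sigma_{h,V^\star_{h+1}})$. The following theorem is proved in Appendix~\ref{app:proof}.

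\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:cover} holds. Let $0<\lambda<\kappa$, $0<\delta<1$ and $L\ge\log\frac{(\lambda+K)H}{\lambda\delta}$, and suppose
\begin{equation}\label{eq:K}
K\ \ge\ c_H^2\,\frac{H^6d^2L}{\kappa^3},\qquad\text{where } c_1=96\text{ and }c_H=768\text{ for }H\ge2.
\end{equation}
Run Algorithm~\ref{alg} with $C=50\sqrt L$. With probability at least $1-\delta$, every policy $\pi$ satisfies both
\begin{align}
v^\pi-v^{\widehat\pi}&\le150\sqrt{dL}\,\sum_{h=1}^H\E_\pi\Big[\sqrt{\phi(s_h,a_h)^\top\Lambda_h^{-1}\phi(s_h,a_h)}\Big],\label{eq:first}\\
v^\pi-v^{\widehat\pi}&\le150\sqrt{dL}\,\sum_{h=1}^H\E_\pi\Big[\sqrt{\phi(s_h,a_h)^\top\Lambda_h^{\star-1}\phi(s_h,a_h)}\Big].\label{eq:second}
\end{align}
\end{theorem}

\textbf{Comparing to \citet{yin2022}.} Take $L$ equal to its lower bound. Their hypothesis $K>\mathcal M_2$ includes $K>96^2H^{12}dL/\kappa^5$. This implies \eqref{eq:K}, because $96H^3\ge c_H$ and $\kappa^{-2}\ge d$. The first part of their Theorem~3.2 then follows from \eqref{eq:first}, and the second part from \eqref{eq:second} with $\pi=\pi^\star$. We do not need their other conditions on $K$, the independence of $\cD$ and $\cD'$, or the additive term $2H^4\sqrt d/K$. Nor do we need their condition $\sqrt d>\xi$, in which $\xi$ is the supremum of the standardized Bellman noise over all value functions.

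One convention should be made explicit. Their pseudocode calls $C$ a universal constant, but their proof needs the bonus to dominate a confidence radius that contains logarithms of $K$, $1/\lambda$ and $1/\delta$ (their Lemmas~C.1, C.4 and~C.5). We therefore read $C$ as including logarithmic factors. Appendix~\ref{app:C} shows that the statement would be false if $C$ were literally an absolute constant.

\textbf{Comparing to \citet{xiong2023}.} Their argument has three stages. They first analyze an unweighted algorithm, using a reference-advantage decomposition, a cover with about $d^2$ parameters, a self-normalized Hoeffding inequality and a backward induction on $\norm{\hV_h-V_h^\star}_\infty$. They next run that algorithm on independent data and show that it yields accurate weights. Finally, they repeat the decomposition for the weighted regression, with a self-normalized Bernstein inequality.

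Our proof needs no preliminary algorithm, reference function or martingale inequality. It obtains the confidence bounds at all steps without induction. Their sample size requirement, $\widetilde\Omega(H^6d^2/\kappa)$, is better than \eqref{eq:K} in its dependence on $\kappa$.

\section{Proof Overview}\label{sec:overview}

Consider first a single regression with a fixed target and a fixed weight whose square dominates the noise variance up to a constant. Bernstein's inequality bounds its error by $O(\sqrt{dL})$ in the Gram norm, with failure probability $e^{-\Omega(dL)}$. The bound survives any perturbation of the target of order $\sqrt{dL/K}$ and any perturbation of the squared weight of order $H/K$, even one chosen after seeing the data (Lemma~\ref{lem:ridge}). It thus suffices to find a fixed list of $e^{O(dL)}$ targets and weights that approximates whatever the algorithm computes.

To build the list, round the three vectors $\widehat u_{h,1},\widehat u_{h,2},\widehat w_h$ to a net. The first two give a rounded weight $\sigma$. The matrix $\hL_h$ is not rounded. We replace it by $G_h(\sigma)$, which is already determined by $\sigma$. As far as $K$ is concerned, the bonus has order $K^{-1/2}$ and the replacement has relative error of order $K^{-1/2}$. Hence $\hV_h$ moves by order $1/K$, which is within the tolerance.

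We then apply the regression lemma to each of the three regressions. The first two applications show that $\hs_h$ is accurate. This is the variance condition needed for the third, which shows that the bonus dominates the Bellman error (Lemma~\ref{lem:key}). The standard pessimism argument gives \eqref{eq:first}, and \eqref{eq:sd} converts it to \eqref{eq:second}.

\section{Discussion and Conclusion}\label{sec:conclusion}

Under feature coverage, the factor $\sqrt d$ usually lost in covering the bonus can be avoided without changing the algorithm. In particular, VAPVI has its stated guarantee on trajectory data, even when all its regressions share one dataset, as they do in the simulation of \citet{yin2022}. Our argument relies on the concentration of the Gram matrix around a nonrandom, well-conditioned matrix, so it does not directly extend to adaptive data or partial coverage. We have not tried to optimize \eqref{eq:K}. The modified bonus and the lower bound of \citet{yin2022} (their Theorems~3.3 and~3.5) are separate results, which we do not address.

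\begin{thebibliography}{99}

\bibitem[Boucheron et~al.(2013)]{blm2013}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem[Di et~al.(2024)]{di2024}
Q.~Di, H.~Zhao, J.~He and Q.~Gu. Pessimistic nonlinear least-squares value iteration for offline reinforcement learning. \emph{ICLR}, 2024. arXiv:2310.01380.

\bibitem[Jin et~al.(2020)]{jin2020}
C.~Jin, Z.~Yang, Z.~Wang and M.~I. Jordan. Provably efficient reinforcement learning with linear function approximation. \emph{COLT}, 2020.

\bibitem[Jin et~al.(2021)]{jin2021}
Y.~Jin, Z.~Yang and Z.~Wang. Is pessimism provably efficient for offline RL? \emph{ICML}, 2021. arXiv:2012.15085.

\bibitem[Liu and Xu(2024)]{liu2024}
Z.~Liu and P.~Xu. Minimax optimal and computationally efficient algorithms for distributionally robust offline reinforcement learning. arXiv:2403.09621, 2024.

\bibitem[Min et~al.(2021)]{min2021}
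Y.~Min, T.~Wang, D.~Zhou and Q.~Gu. Variance-aware off-policy evaluation with linear function approximation. \emph{NeurIPS}, 2021.

\bibitem[Vershynin(2018)]{vershynin2018}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wagenmaker and Jamieson(2022)]{wagenmaker2022}
A.~Wagenmaker and K.~Jamieson. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. \emph{NeurIPS}, 2022.

\bibitem[Xiong et~al.(2023)]{xiong2023}
W.~Xiong, H.~Zhong, C.~Shi, C.~Shen, L.~Wang and T.~Zhang. Nearly minimax optimal offline reinforcement learning with linear function approximation: Single-agent MDP and Markov game. \emph{ICLR}, 2023. arXiv:2205.15512.

\bibitem[Yin et~al.(2022a)]{yin2022}
M.~Yin, Y.~Duan, M.~Wang and Y.-X. Wang. Near-optimal offline reinforcement learning with linear representation: Leveraging variance information with pessimism. \emph{ICLR}, 2022. arXiv:2203.05804.

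\bibitem[Yin et~al.(2022b)]{yin2022diff}
M.~Yin, M.~Wang and Y.-X. Wang. Offline reinforcement learning with differentiable function approximation is provably efficient. arXiv:2210.00750, 2022.

\bibitem[Zanette et~al.(2020)]{zanette2020}
A.~Zanette, A.~Lazaric, M.~Kochenderfer and E.~Brunskill. Learning near optimal policies with low inherent Bellman error. \emph{ICML}, 2020.

\bibitem[Zanette et~al.(2021)]{zanette2021}
A.~Zanette, M.~J. Wainwright and E.~Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. \emph{NeurIPS}, 2021.

\bibitem[Zhang et~al.(2024)]{zhang2024}
D.~Zhang, B.~Lyu, S.~Qiu, M.~Kolar and T.~Zhang. Pessimism meets risk: Risk-sensitive offline reinforcement learning. arXiv:2407.07631, 2024.

\bibitem[Zhao et~al.(2026)]{zhao2026}
Q.~Zhao, Q.~Di, J.~He, H.~Zhao, K.~Ji and Q.~Gu. Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596, 2026.

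\bibitem[Zhou et~al.(2021)]{zhou2021}
D.~Zhou, Q.~Gu and C.~Szepesv\'ari. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. \emph{COLT}, 2021. arXiv:2012.08507.

\end{thebibliography}

\appendix
\begin{center}
{\LARGE\textbf{Appendix}}
\end{center}

\section{Notation List}

\begin{tabular}{ll}
$\beta$ & the radius $C\sqrt d=50\sqrt{dL}$\\
$\Lambda_h(\sigma)$, $G_h(\sigma)$ & empirical and population Gram matrices, see \eqref{eq:gram}\\
$\Reg_h$, $\Reg_h'$ & weighted ridge regression on $\cD$ and on $\cD'$\\
$\sigma_{h,V}$ & the larger of $1$ and the conditional standard deviation of $V$\\
$\sigma_h[u_1,u_2]$ & the weight built from two coefficient vectors, see \eqref{eq:weight}\\
$\hL_h$, $\Lambda_h$, $\Lambda_h^\star$ & $\Lambda_h(\sigma)$ for $\sigma=\hs_h$, $\sigma_{h,\hV_{h+1}}$, $\sigma_{h,V^\star_{h+1}}$, respectively
\end{tabular}

\section{Proofs in Section~\ref{sec:main}}\label{app:proof}

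\subsection{Some preparations}

We assume the hypotheses of Theorem~\ref{thm:main} throughout. Since $L>\log2$, condition \eqref{eq:K} gives $K>6000$. Consequently,
\begin{equation}\label{eq:num}
L\ge8,\qquad e^L\ge\frac{KH}{\lambda\delta},\qquad \sqrt K\ge96H^3d\sqrt{L/\kappa^3}.
\end{equation}
We begin with the deterministic reduction of \citet{jin2021}.

\begin{lemma}[Pessimism]\label{lem:pess}
Suppose $|\phi^\top\widehat w_h-\cT_h\hV_{h+1}|\le\Gamma_h$ pointwise for every $h$. Then for all $\pi$, $h$ and $s$,
\[
V_h^\pi(s)-2\sum_{t=h}^H\E_\pi[\Gamma_t(s_t,a_t)\mid s_h=s]\ \le\ \hV_h(s)\ \le\ V_h^{\widehat\pi}(s).
\]
\end{lemma}

\begin{proof}
The function $\phi^\top\widehat w_h-\Gamma_h$ lies between $\cT_h\hV_{h+1}-2\Gamma_h$ and $\cT_h\hV_{h+1}$. So does its truncation $\hQ_h$, because $0\le\cT_h\hV_{h+1}\le H-h+1$. As $\widehat\pi$ is greedy, it follows that
\[
\hV_h-V_h^{\widehat\pi}\le\E_{a\sim\widehat\pi_h}\big[P_h(\hV_{h+1}-V_{h+1}^{\widehat\pi})\big],
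\qquad
V_h^\pi-\hV_h\le\E_{a\sim\pi_h}\big[2\Gamma_h+P_h(V_{h+1}^\pi-\hV_{h+1})\big].
\]
Iterate both inequalities up to step $H+1$, where all values vanish.
\end{proof}

\subsection{Analyzing a single ridge regression}

A \emph{target} at step $h$ is a function $y(r,s')$ with values in $[0,H]$ whose conditional mean is linear: $\E[y\mid x]=\phi(x)^\top w_y$ for some $w_y\in\R^d$. The expectation is over a fresh transition at step $h$, with the function $y$ held fixed. In a linear MDP, $V/H$, $V^2/H^2$ and $r+V$ are targets for every $V:\mathcal S\to[0,H-1]$. Coverage gives $\kappa\norm{w_y}^2\le\E_{\mu,h}[(\phi^\top w_y)^2]\le H^2$, and hence $\lambda\norm{w_y}\le H$.

The next lemma is stated for $\cD$ and applies equally to $\cD'$.

\begin{lemma}[Regression with perturbed inputs]\label{lem:ridge}
Fix a step $h$, a nonrandom target $y$ and a nonrandom weight $\sigma$, and let $G=G_h(\sigma)$. With probability at least $1-2e^{-11dL}$, the following statements hold simultaneously for all weights $\ts$ and targets $\ty$ with
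\[
\norm{\ts^2-\sigma^2}_\infty\le\frac{3H}{K},\qquad\norm{\ty-y}_\infty\le\frac{\beta}{4\sqrt K}.
\]
Here $\tL=\Lambda_h(\ts)$.
\begin{itemize}
\item[(a)] If $\norm u\le1$, then $\big|\norm u_{\tL^{-1}}-\norm u_{G^{-1}}\big|\le\dfrac1{6\sqrt K}$ and $\norm u_{\tL^{-1}}\le\dfrac{7H}{6\sqrt{\kappa K}}$.
\item[(b)] If $\Var(y\mid x)\le4\sigma^2(x)$ for all $x$, then $\big|\phi^\top\Reg_h(\ty,\ts)-\phi^\top w_{\ty}\big|\le\beta\norm\phi_{\tL^{-1}}$ pointwise.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\phi_k$, $\sigma_k$, $y_k$ and so on for the values at the $k$th transition of step $h$. Each part uses one event, defined in terms of $(y,\sigma)$ only.

\textbf{Part (a).} View the independent centered matrices $\phi_k\phi_k^\top/\sigma_k^2-\E_{\mu,h}[\phi\phi^\top/\sigma^2]$ as vectors in $\R^{d^2}$. Each is a difference of two positive semidefinite matrices of Frobenius norm at most $1$, so it has Frobenius norm at most $\sqrt2$. Apply Lemma~\ref{lem:bern} with $B=\sqrt2$, $v=2K$ and $t=12d^2L$. Except with probability $e^{2d^2-t}\le e^{-11dL}$, we get $\norm{\Lambda_h(\sigma)-G}\le15d\sqrt{KL}$.

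Weights are at least $1$, so $|\ts^{-2}-\sigma^{-2}|\le3H/K$ and $\norm{\tL-\Lambda_h(\sigma)}\le3H$. By \eqref{eq:num},
\[
\norm{\tL-G}\le16d\sqrt{KL}\le\varepsilon\,\frac{\kappa K}{H^2},\qquad\text{where }\varepsilon:=\frac{\sqrt\kappa}{6H}\le\frac16.
\]
By \eqref{eq:gram} this gives $(1-\varepsilon)G\preceq\tL\preceq(1+\varepsilon)G$. Since $|(1\pm\varepsilon)^{-1/2}-1|\le\varepsilon$,
\begin{equation}\label{eq:rel}
\big|\norm u_{\tL^{-1}}-\norm u_{G^{-1}}\big|\le\varepsilon\norm u_{G^{-1}}\qquad\text{for all }u\in\R^d.
\end{equation}
Both claims now follow from $\norm u_{G^{-1}}\le H\norm u/\sqrt{\kappa K}$.

\textbf{Part (b).} Let $S(y,\sigma):=\sum_k\phi_k(y_k-\phi_k^\top w_y)/\sigma_k^2$. By the definition of $\Reg_h$,
\[
\tL\big(\Reg_h(\ty,\ts)-w_{\ty}\big)
=\underbrace{S(y,\sigma)}_{\rm(i)}
+\underbrace{S(\ty,\ts)-S(y,\ts)}_{\rm(ii)}
+\underbrace{S(y,\ts)-S(y,\sigma)-\lambda w_{\ty}}_{\rm(iii)}.
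\]
By Cauchy--Schwarz, it suffices to bound the $\tL^{-1}$-norm of the right side by $\beta$.

For (i), the vector $G^{-1/2}S(y,\sigma)$ is a sum of independent centered vectors of norm at most $B=H^2/\sqrt{\kappa K}$. By the variance hypothesis, their covariances sum to at most
\[
4\,G^{-1/2}\big(K\,\E_{\mu,h}[\phi\phi^\top/\sigma^2]\big)G^{-1/2}\preceq4I.
\]
Apply Lemma~\ref{lem:bern} with $v=4$ and $t=12dL$. Its condition $B^2t\le2v$ holds by \eqref{eq:num}. Together with \eqref{eq:rel}, it shows that, except with a further probability $e^{2d-t}\le e^{-11dL}$,
\[
\norm{\mathrm{(i)}}_{\tL^{-1}}\le\tfrac76\cdot3\sqrt{48dL}\le24.5\sqrt{dL}.
\]

Term (ii) has the form $\sum_k\phi_kb_k/\ts_k^2$ with $|b_k|\le2\norm{\ty-y}_\infty$. By Cauchy--Schwarz, its inner product with any $u$ is at most $\norm u_{\tL}(\sum_kb_k^2)^{1/2}$. Hence
\[
\norm{\mathrm{(ii)}}_{\tL^{-1}}\le2\sqrt K\,\norm{\ty-y}_\infty\le\beta/2.
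\]

Term (iii) has Euclidean norm at most $K\cdot H\cdot3H/K+H\le4H^2$. By part (a) and \eqref{eq:num}, its $\tL^{-1}$-norm is at most $14H^3/(3\sqrt{\kappa K})\le1/2$.

The three bounds add up to at most $50\sqrt{dL}=\beta$.
\end{proof}

We will combine part (a) with the following consequence of \eqref{eq:K}:
\begin{equation}\label{eq:small}
(\beta+1)\,\frac{7H}{6\sqrt{\kappa K}}\le60H\sqrt{\frac{dL}{\kappa K}}\le\frac1{12H^2}\qquad\text{if }H\ge2.
\end{equation}

\subsection{Bounding the Bellman error}

\begin{lemma}\label{lem:key}
With probability at least $1-\delta$, the following hold pointwise for every $h\in[H]$:
\[
\norm\phi_{\hL_h^{-1}}\le\frac{7H}{6\sqrt{\kappa K}},\qquad
\big|\hs_h^2-\sigma_{h,\hV_{h+1}}^2\big|\le\frac14,\qquad
\big|\phi^\top\widehat w_h-\cT_h\hV_{h+1}\big|\le\beta\norm\phi_{\hL_h^{-1}}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: the union bound.} Comparing each ridge objective with its value at $0$ shows that $\widehat u_{h,1}$, $\widehat u_{h,2}$ and $\widehat w_h$ always lie in the ball of radius $H^2\sqrt{K/\lambda}$. By Lemma~\ref{lem:net}, this ball has a $(1/K)$-net $\cN$ with
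\[
|\cN|\le\big(3H^2K^{3/2}\lambda^{-1/2}\big)^d\le(KH/\lambda)^{2d}\le e^{2dL}.
\]
Define the nonrandom finite sets $\cV_{H+1}:=\{0\}$ and, for $h\in[H]$,
\begin{align*}
\cW_h&:=\big\{\sigma_h[u_1,u_2]:\ u_1,u_2\in\cN\big\},\\
\cV_h&:=\Big\{\sup_a\Big[\phi(\cdot,a)^\top w-\beta\norm{\phi(\cdot,a)}_{G_h(\sigma)^{-1}}-\tfrac{2H^3\sqrt d}{K}\Big]_{[0,H-h+1]}:\ w\in\cN,\ \sigma\in\cW_h\Big\}.
\end{align*}
For each $h$ there are at most $|\cN|^5\le e^{10dL}$ pairs $(V,\sigma)\in\cV_{h+1}\times\cW_h$. For every such pair, apply Lemma~\ref{lem:ridge} at step $h$ to
\[
(V/H,\,1)\text{ on }\cD',\qquad(V^2/H^2,\,1)\text{ on }\cD',\qquad(r+V,\,\sigma)\text{ on }\cD.
\]
The total failure probability is at most $6He^{-dL}\le\delta$. We work on the event that none of these applications fails. The rest of the proof is deterministic.

\textbf{Step 2: rounding.} For each $h\in[H]$, round $\widehat u_{h,1},\widehat u_{h,2},\widehat w_h$ to nearest points of $\cN$. Let $\sigma_h^\circ\in\cW_h$ and $V_h^\circ\in\cV_h$ be the functions that these points define, and put $V_{H+1}^\circ=0$. By \eqref{eq:weight},
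\begin{equation}\label{eq:roundsigma}
\norm{\hs_h^2-(\sigma_h^\circ)^2}_\infty\le\frac{1+2H}{K}\le\frac{3H}{K}.
\end{equation}
So Lemma~\ref{lem:ridge}(a) applies with $\sigma=\sigma_h^\circ$ and $\ts=\hs_h$. It gives the first claim. It also shows that replacing $\hL_h$ by $G_h(\sigma_h^\circ)$ changes the bonus by at most $\beta/(6\sqrt K)$. Truncation and suprema are nonexpansive, so
\begin{equation}\label{eq:roundV}
\norm{\hV_h-V_h^\circ}_\infty\le\frac1K+\frac{\beta}{6\sqrt K}\le\frac{\beta}{4\sqrt K}\qquad\text{for all }h\le H+1.
\end{equation}
From now on fix $h$, and abbreviate $\hV=\hV_{h+1}$ and $V=V_{h+1}^\circ$.

\textbf{Step 3: the two moment regressions.} If $h=H$, then $\hs_h=\sigma_{h,\hV}=1$ and the second claim is trivial. Otherwise $H\ge2$. For $j=1,2$, the target $V^j/H^j$ has conditional variance at most $1$, and by \eqref{eq:roundV} it is within $\beta/(4\sqrt K)$ of $\hV^j/H^j$. Both parts of Lemma~\ref{lem:ridge}, together with \eqref{eq:small}, give
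\[
\big|\phi^\top\widehat u_{h,j}-P_h(\hV^j)\big|\le\frac{H^j}{12H^2}.
\]
The true moments lie in the truncation intervals of \eqref{eq:weight}, so truncation does not increase these errors. Hence $|\hs_h^2-\sigma_{h,\hV}^2|\le\frac1{12}+2H\cdot\frac1{12H}=\frac14$, which is the second claim.

\textbf{Step 4: the weighted regression.} We have $|p-q|\le|p^2-q^2|$ for $p,q\ge1$, and $\beta/(4\sqrt K)\le1/7$ by \eqref{eq:num}. Combining \eqref{eq:sd}, \eqref{eq:roundV}, Step~3 and \eqref{eq:roundsigma} gives
\[
\sigma_{h,V}\ \le\ \sigma_{h,\hV}+\frac17\ \le\ \hs_h+\frac14+\frac17\ \le\ \sigma_h^\circ+\frac12.
\]
The reward has conditional standard deviation at most $1/2$. That of $r+V(s')$ is therefore at most $\sigma_h^\circ+1\le2\sigma_h^\circ$. By \eqref{eq:roundsigma} and \eqref{eq:roundV}, Lemma~\ref{lem:ridge}(b) applies with $(y,\sigma)=(r+V,\sigma_h^\circ)$ and $(\ty,\ts)=(r+\hV,\hs_h)$. Its conclusion is the third claim.
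\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We work on the event of Lemma~\ref{lem:key}, on which Lemma~\ref{lem:pess} applies.

We first absorb the constant part of the bonus, by a variant of the known bound $\norm\phi\ge1/\sqrt d$ for linear MDPs \citep[see, e.g.,][]{wagenmaker2022}. The vector $z=\nu_h(\mathcal S)$ satisfies $\phi^\top z\equiv1$. Coverage gives $\lambda\norm z^2\le\kappa\norm z^2\le1$, so $\norm z_{\hL_h}^2\le K+1$. By Cauchy--Schwarz and \eqref{eq:num},
\[
\norm\phi_{\hL_h^{-1}}\ge\frac1{\sqrt{K+1}}\ge\frac{2H^3\sqrt d}{K}.
\]
Thus $\Gamma_h\le(\beta+1)\norm\phi_{\hL_h^{-1}}$, and Lemma~\ref{lem:pess} yields, for every $\pi$,
\begin{equation}\label{eq:hat}
v^\pi-v^{\widehat\pi}\le2(\beta+1)\sum_{h=1}^H\E_\pi\norm{\phi(s_h,a_h)}_{\hL_h^{-1}}.
\end{equation}

\textbf{First part.} Lemma~\ref{lem:key} gives $\hs_h^2\le\frac54\sigma_{h,\hV_{h+1}}^2$, so $\hL_h\succeq\frac12\Lambda_h$. Since $2\sqrt2(\beta+1)\le3\beta$, inequality \eqref{eq:hat} implies \eqref{eq:first}.

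\textbf{Second part.} For $h<H$, Lemma~\ref{lem:pess} with $\pi=\pi^\star$, the first claim of Lemma~\ref{lem:key} and \eqref{eq:small} give
\[
0\le V_{h+1}^\star-\hV_{h+1}\le2H\cdot\frac1{12H^2}\le\frac1{12}.
\]
For $h=H$ this difference is zero. By \eqref{eq:sd}, we get $\hs_h^2\le\frac54\big(\frac{13}{12}\big)^2\sigma_{h,V_{h+1}^\star}^2\le2\sigma_{h,V_{h+1}^\star}^2$. Hence $\hL_h\succeq\frac12\Lambda_h^\star$, and \eqref{eq:hat} implies \eqref{eq:second}.
\end{proof}

\section{Regarding the Bonus Multiplier}\label{app:C}

This section is not used in the proof. It shows that no absolute constant $C$ can give the guarantee at every confidence level, even under all the hypotheses of \citet{yin2022}.

Fix $C$ and let $K\to\infty$. Take $H=1$, one state, and two actions whose features are the standard basis of $\R^2$. The behavior policy plays $a_2$ with probability $\kappa=K^{-1/6}$. Put $\lambda=\kappa/2$ and $m=\kappa K$. Action $a_1$ always pays $1/2$, and $a_2$ pays a Bernoulli reward with mean $1/2-m^{-1/2}$. For any fixed $\delta$, the thresholds $\mathcal M_1,\dots,\mathcal M_4$ of \citet{yin2022} are $O(K^{5/6}\log K)$, and $\xi\le1<\sqrt d$. Their hypotheses therefore hold for large $K$.

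All weights equal $1$, and $\hQ_1(a_1)\le1/2$. By the central limit theorem,
\[
\sqrt m\,\big(\phi(a_2)^\top\widehat w_1-\Gamma_1(a_2)-\tfrac12\big)
\]
converges in law to a normal variable with mean $-1-\sqrt2\,C$ and variance $1/4$. Let $p>0$ be the probability that this variable is positive. With probability at least $p-o(1)$, the algorithm selects $a_2$ and loses $m^{-1/2}=K^{-5/12}$. The optimal action $a_1$ is sampled at least $K/2$ times with probability tending to one, so the claimed bound is $\widetilde O(K^{-1/2})$. The guarantee thus fails for $\delta=p/2$ and large $K$.

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[{\citealp[Corollary~4.2.13]{vershynin2018}}]\label{lem:net}
A Euclidean ball of radius $R$ in $\R^n$ contains an $\eta$-net with at most $(1+2R/\eta)^n$ points.
\end{lemma}

\begin{lemma}[Bernstein's inequality for independent vectors]\label{lem:bern}
Let $X_1,\dots,X_K\in\R^n$ be independent and centered, with $\norm{X_k}\le B$ and $\sum_k\E[X_kX_k^\top]\preceq vI$. If $t>0$ and $B^2t\le2v$, then
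\[
\mathbb P\Big(\Big\|\sum_kX_k\Big\|>3\sqrt{vt}\Big)\le e^{2n-t}.
\]
\end{lemma}

\begin{proof}
The scalar Bernstein inequality \citep[Chapter~2]{blm2013} states that a sum of independent centered variables, each bounded by $B$ in absolute value and with total variance at most $v$, exceeds $z>0$ with probability at most $\exp\big(-z^2/(2v+2Bz/3)\big)$. For $z=2\sqrt{vt}$ we have $2Bz/3\le2v$, so this probability is at most $e^{-t}$. Apply it to $\sum_ku^\top X_k$ for each $u$ in a $(1/3)$-net of the unit ball with at most $7^n\le e^{2n}$ points. The claim follows because every $X\in\R^n$ satisfies $\norm X\le\frac32\max_uu^\top X$, where the maximum is over the net.
\end{proof}

\end{document}
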